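# Global Convergence and Decay Rates of Approximate Lloyd-Max and Envelope Quantizers with Many Levels for Positive Lipschitz Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Lloyd-Max (ALM) and approximate envelope (AEQ) schemes of Anavangot and Kumar design a $K$-level scalar quantizer from point values of the source density $f$. They were stated to converge exponentially, to a limit independent of the initialization, whenever $f$ has bounded slope. We show that this needs a condition relating $K$ to $f$, and we prove a quantitative theorem under such a condition. Let $f$ be positive on $[0,1]$, let $\log f$ be $L$-Lipschitz, and put $A=e^{C(1+L)}$ with $C$ absolute. For $K\ge A$, ALM has exactly one fixed point, whose distortion is within a factor $1+A/K$ of the global minimum. From every initialization, the error after $n$ iterations is at most $Ae^{-n/(AK^2)}$. The same holds for AEQ above a threshold depending on $f$. The ALM threshold must be exponential in $L$, and no weaker modulus of continuity suffices. If $f'$ is also Riemann integrable, the worst-case decay exponent is $(\pi^2+o(1))/K^2$ as $K\to\infty$, whatever the density. For positive $C^3$ densities, large $K$ and initial spacings $O(1/K)$, an over-relaxed update reaches the same quantizer with a decay exponent of order $1/K$.

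**Index Terms.** Quantization (signal), piecewise linear approximation, global convergence, comparison principle, over-relaxation.

## I. Introduction

A sensor that designs its own quantizer needs an algorithm with cheap steps and a predictable running time. The Lloyd-Max algorithm [2], [3] integrates the density over every cell at every step. Anavangot and Kumar [1] removed these integrals by replacing the density with its chord between the two neighbors of a level. This gives the ALM scheme for the mean square error. It gives the AEQ scheme when the output must also lie above the input.

The main theorem of [1] (Theorem 4.1 there) states that both schemes converge to a vector independent of the initialization, and exponential decay is asserted. The proof writes the iterates as a product of row-stochastic matrices applied to the initial vector. These matrices depend on the iterates, so their product may still depend on the initialization. In fact the statement fails for ALM at every $K\ge7$, even among smooth positive densities (Proposition 4). We determine conditions under which it holds, and we find the rate.

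Our contributions are as follows.

1. For positive Lipschitz densities and large $K$, both schemes converge from every initialization to a unique fixed point. They reach accuracy $\varepsilon$ in $O(K^2\log(1/\varepsilon))$ iterations (Theorem 2), and the limit has relative excess distortion $O(1/K)$ (Theorem 1). For ALM, all constants depend only on the Lipschitz constant of $\log f$.
2. If $f'$ is also Riemann integrable, the worst-case iteration count is $(1+o(1))\pi^{-2}K^2\log(1/\varepsilon)$ as $K\to\infty$ and $\varepsilon\to0$ (Theorem 3).
3. For positive $C^3$ densities, large $K$ and initial spacings $O(1/K)$, a modified update needs only $O(K\log(1/\varepsilon))$ iterations (Theorem 4).
4. Counterexamples show that the exponential form of the ALM threshold and the Lipschitz modulus cannot be improved (Section V).

Lipschitz densities with zeros are covered only for ALM, and only after a vanishing constant is added to the density (Corollary 1).

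*Key ideas:* Each update preserves order between two configurations as soon as *one* of them is finely spaced. We build a family of finely spaced barriers that encloses every initialization and shrinks to a fixed point. The barriers come from an approximate conservation law of the chord update. Only first differences of $\log f$ enter, which is why Lipschitz regularity is enough.

## II. Related Literature

At high resolution, optimal levels have density proportional to $f^{1/3}$ [4], [5]. For log-concave sources, Trushkin proved uniqueness of the locally optimal quantizer [6], and Kieffer proved exponential convergence of Lloyd's method under a log-concavity assumption [7]. Wu [8] and Du, Emelianenko and Ju [9] established convergence for positive densities on an interval, continuous and smooth respectively. Portales, Cazelles and Pauwels treated globally subanalytic densities in any dimension [10]. The last three results give a stationary limit, which need not be globally optimal.

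Uniqueness for sufficiently many knots was proved for best approximation of smooth functions by Barrow, Chui, Smith and Ward [11] and by Chow [12]. Caglioti, Golse and Iacobelli analyzed the quantization gradient flow for densities close to a constant in $W^{2,\infty}$ [13]. Closest to our method is the work of Haynes and Kwok [14] on mesh equidistribution. They use monotonicity to show that Schwarz iterations converge to a unique mesh when there are enough points.

Over-relaxation and its optimal parameter for linear problems go back to Young [15], and it has been applied to Lloyd's method [16]. Newton and multilevel accelerations are studied in [17]. ALM is developed further in [18], together with a data-driven variant. Our comparisons with Anavangot and Kumar refer to [1].

The present results need neither log-concavity nor closeness to a constant, and they bound the error at every iteration. They do not follow by perturbing a theorem on the exact Lloyd-Max algorithm, since that algorithm has no uniqueness threshold depending only on $L$ (Remark 2).

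*Notations:* Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between lines. Both $X=O(Y)$ and $X\lesssim Y$ mean $|X|\le e^{C(1+L)}Y$, and $\asymp$ denotes a two-sided bound. "$K$ large" means $K\ge e^{C(1+L)}$ for a sufficiently large $C$. Terms $o(1)$ refer to $K\to\infty$ with $f$ fixed.

*Organization:* Section III describes the updates and their fixed points. Section IV contains the convergence theorems, and Section V the counterexamples. Two proofs are deferred to the appendices.

## III. Nearly Optimal Quantizers and Their Level Updates

### A. Assumptions on the source distribution

The density $f$ is positive on $[0,1]$, and $\ell=\log f$ is $L$-Lipschitz. We extend $\ell$ continuously by constants outside $[0,1]$, so its total variation is at most $L$. Define the compander

$$
Z=\int_0^1f^{1/3},\qquad g=f^{1/3}/Z,\qquad G(x)=\int_0^xg .
$$

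Then $g\asymp1$ on $\mathbb R$. The algorithms never evaluate $G$.

The cost of a quantizer $Q$ is $\mathcal R(Q)=\int_0^1(Q(x)-x)^2f(x)\,dx$. Let $\mathcal R_{\rm opt}$ be its infimum over quantizers with at most $K$ values. In the envelope case the infimum is subject to $Q(x)\ge x$.

### B. ALM and AEQ level updates

The levels are $0=q_0\le q_1\le\dots\le q_{K'}=1$, where $K'=K+1$ for ALM and $K'=K$ for AEQ. There are $M=K'-1$ free levels. We call $k$ *interior* if $2\le k\le M-1$. ALM rounds to the nearest of $q_1,\dots,q_K$, and AEQ rounds upward.

Let $a=q_{k-1}$ and $b=q_{k+1}$, and let $f_{\rm app}$ be the affine function that equals $f$ at $a$ and $b$. The schemes of [1] replace $q_k$ with the solution $x\in[a,b]$ of

$$
\text{ALM:}\quad\int_{(a+x)/2}^{(x+b)/2}(x-y)f_{\rm app}(y)\,dy=0,
$$

$$
\text{AEQ:}\quad 2\int_a^x(x-y)f_{\rm app}(y)\,dy=(b-x)^2f_{\rm app}(x).
$$

For ALM, the lower limit is $a$ when $k=1$, and the upper limit is $b$ when $k=K$. One iteration has two half-steps. The first updates all odd free levels, and the second all even ones. We write $q^{(n)}$ for the result of $n$ iterations.

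**Proposition 1 (Form of the update).** *The updated level is unique and equals*

$$
T_k(a,b)=a+(b-a)\,t_k\big(\ell(b)-\ell(a)\big).\tag{1}
$$

*Here $t_k$ is smooth, $t_k'>0$, each derivative is bounded by an absolute constant, and $\tau\le t_k\le1-\tau$ for an absolute $\tau>0$. Put $\varphi_k=\log\frac{t_k}{1-t_k}$. All interior indices share the same functions $T,t,\varphi$, and*

$$
\varphi(s)=s/6+r(s),\qquad r(0)=r'(0)=0 .
$$

*For ALM, $r$ is odd, so $|r'(s)|\le Cs^2$. Finally, $t_1(0)=1-t_M(0)=\theta$, where $\theta=1/3$ for ALM and $\theta=1/2$ for AEQ.*

The proof is in Appendix A. We use (1) for all real $a,b$.

For an increasing configuration $p$, write

$$
h_k=p_k-p_{k-1},\qquad s_k=\ell(p_{k+1})-\ell(p_{k-1}),\qquad \Delta_k=G(p_k)-G(p_{k-1}),
$$

$$
J_k=\log h_k+\tfrac16\big(\ell(p_{k-1})+\ell(p_k)\big).
$$

These definitions give

$$
J_{k+1}-J_k=\log(h_{k+1}/h_k)+\varphi(s_k)-r(s_k),\tag{2}
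$$

$$
\log\Delta_k=J_k-\log Z+E_k,\tag{3}
$$

where

$$
E_k=\log\int_0^1e^{\ell(p_{k-1}+xh_k)/3}dx-\tfrac16\big(\ell(p_{k-1})+\ell(p_k)\big),\qquad |E_k|\le Lh_k .
$$

We also have $\sum_k|s_k|\le2L$.

### C. Asymptotic optimality of the fixed points

An iteration maps the closed simplex of ordered levels continuously into itself. By Brouwer's theorem it has a fixed point $q^*$, and then $q_k^*=T_k(q_{k-1}^*,q_{k+1}^*)$ for every $k$. Since $0<t_k<1$, one zero spacing would force all spacings to vanish. The fixed points are therefore the strictly increasing configurations with

$$
\log(h_k/h_{k+1})=\varphi_k(s_k),\qquad1\le k\le M.\tag{4}
$$

**Theorem 1 (Near optimality).** *Assume Section III-A and let $K$ be large. Every fixed point $q^*$ of either scheme has $h_k\asymp1/K$ for all $k$, and $K\Delta_k=1+O(1/K)$ for $2\le k\le M$. Moreover,*

$$
\mathcal R(q^*)\le\big(1+O(1/K)\big)\,\mathcal R_{\rm opt}.
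$$

*Proof.* By (4), $\sum_k|\log(h_k/h_{k+1})|\le C(1+L)$, so $h_k\asymp1/K$. By (2) and (4), $J_{k+1}-J_k=-r(s_k)=O(K^{-2})$ at interior indices. This is the approximate conservation law. By (3), the numbers $\Delta_2,\dots,\Delta_M$ agree up to factors $1+O(1/K)$. Their sum is $1-O(1/K)$, which gives the second claim.

Let $\kappa=2$ for ALM and $\kappa=1$ for AEQ. Since $f=Z^3g^3$, the interval $[q_{k-1}^*,q_k^*]$ contributes $Z^3\Delta_k^3(1+O(1/K))/(3\kappa^2)$ to the cost when $2\le k\le M$. The two outer intervals contribute $O(Z^3K^{-3})$. Hence

$$
\mathcal R(q^*)=\frac{Z^3}{3\kappa^2K^2}\big(1+O(1/K)\big).\tag{5}
$$

For the lower bound, all real $x,x'$ satisfy

$$
g(x)|x-x'|\ge\big(1-O(1/K)\big)\min\{|G(x)-G(x')|,\,1/K\}.
$$

When $|G(x)-G(x')|\le1/K$, this follows from the Lipschitz bound on $\log g$. Otherwise, move $x'$ toward $x$ until that case applies.

Let $Q$ be any admissible quantizer. The set of $y=G(x)$ with $|y-G(Q(x))|\le v$ has measure at most $\kappa Kv$. Therefore

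$$
\mathcal R(Q)\ge\big(1-O(1/K)\big)Z^3\int_0^{1/(\kappa K)}2v(1-\kappa Kv)\,dv=\big(1-O(1/K)\big)\frac{Z^3}{3\kappa^2K^2}.\qquad\blacksquare
$$

### D. Differences of updates as linear maps

**Proposition 2 (Comparison).** *If $|b-a|\le c/(1+L)$, then for all real $a',b'$ there are $\theta_\pm\in[\tau/2,1-\tau/2]$ with*

$$
T_k(a',b')-T_k(a,b)=\theta_-(a'-a)+\theta_+(b'-b).
$$

*Proof.* Put $s=\ell(b)-\ell(a)$ and $s'=\ell(b')-\ell(a')$. The left side equals

$$
(1-t_k(s'))(a'-a)+t_k(s')(b'-b)+(b-a)\big(t_k(s')-t_k(s)\big).
$$

By the mean value theorem, the last term is a combination of $a'-a$ and $b'-b$. Its coefficients have size at most $CL|b-a|\le\tau/2$. $\blacksquare$

No condition is placed on the pair $(a',b')$. This allows arbitrary initializations below.

## IV. Convergence Analysis

We first deform a fixed point along a prescribed profile $w$. A dot denotes the derivative in the deformation parameter $\sigma$. We say that $f'$ is *Riemann integrable* if $f$ is the indefinite integral of a Riemann integrable function, as every continuous piecewise $C^1$ density is. The same then holds for $\ell$.

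**Proposition 3 (Barriers).** *Let $w$ be smooth on $[0,1]$, and let $0<\sigma_0\le1$ satisfy $\sigma_0\|w'\|_\infty\le1/2$. Constants may depend on $w$. Let $K$ be large, and for AEQ also let $K\ge K_0(f,w)$. For each fixed point $q^*$ there is a family $p^\sigma=(p_1<\dots<p_M)\in\mathbb R^M$, Lipschitz in $\sigma\in[-\sigma_0,\sigma_0]$, with $p^0=q^*$ and $G(p_1^\sigma)=G(q_1^*)+\sigma w(0)$, such that:*

*(a) $K\Delta_k=1+\sigma w'(k/K)+O(1/K)$ for $2\le k\le M$.*

*(b) At interior indices,*
$$
G\big(T(p_{k-1},p_{k+1})\big)-G(p_k)=\frac{\sigma}{2K^2}\big(w''(k/K)+O(1/K)\big).
$$

*(c) For almost every $\sigma$, $\dot p_k=O(1)$ and $\dot p_k-\dot p_{k-1}=O(1/K)$. If $w(0)>0$ and $w'\ge0$, then also $\dot p_k\gtrsim1$.*

*(d) If $f'$ is Riemann integrable, then $\frac{d}{d\sigma}G(p_k)=w(k/K)+o(1)$, uniformly in $k$ and almost every $\sigma$.*

*Proof.* *Construction.* Put $z_k=\log(1+\sigma w'(k/K))$, and let $J_2^*$ be the value of $J_2$ at $q^*$. Starting from the prescribed $p_1$, determine the spacings successively by

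$$
J_2=J_2^*+z_2,\qquad h_{k+1}=h_k\exp\big(z_{k+1}-z_k-\varphi(s_k)\big)\quad(2\le k\le M-1).\tag{6}
$$

The first equation reads $h_2=\exp\big(J_2^*+z_2-[\ell(p_1)+\ell(p_1+h_2)]/6\big)$. Its right side is of order $1/K$ and is $O(1/K)$-Lipschitz in $h_2\ge0$. It therefore has a unique solution.

Once $h_2,\dots,h_k$ are constructed,

$$
|\log(h_k/h_2)|\le|z_k-z_2|+C\sum_{j<k}|s_j|\le C(1+L).
$$

So $h_k\asymp1/K$, uniformly in $k$. Since $\varphi$ and $\varphi'$ are bounded, the next equation is again a contraction in the unknown $h_{k+1}$. The solutions are Lipschitz in $\sigma$, and uniqueness with (4) gives $p^0=q^*$. By (2),

$$
J_k=J_2^*+z_k-\sum_{j=2}^{k-1}r(s_j).\tag{7}
$$

*Parts (a) and (b).* The sum in (7) is $O(1/K)$, so (3) and Theorem 1 give (a). Let $S(x)=e^x/(1+e^x)$. By (1) and (6),

$$
T(p_{k-1},p_{k+1})-p_k=(h_k+h_{k+1})\big[S(\varphi(s_k))-S(\varphi(s_k)+z_k-z_{k+1})\big].
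$$

Both arguments of $S$ are $O(1/K)$, and $S'(0)=1/4$. Also,

$$
z_{k+1}-z_k=\frac{\sigma\,(w''(k/K)+O(1/K))}{K(1+\sigma w'(k/K))}.
$$

By (a), $g(x)(h_k+h_{k+1})=2(1+\sigma w'(k/K)+O(1/K))/K$ for $x\in[p_{k-1},p_{k+1}]$. Multiplying these estimates gives (b).

*Part (c).* Fix $\sigma$ at which all $p_k$ and $\ell(p_k)$ are differentiable. Write $u_k=\dot p_k$ and $\frac d{d\sigma}\ell(p_k)=a_ku_k$. If $u_k\ne0$, then $a_k$ is a limit of difference quotients of $\ell$ at $p_k$, taken from either side. If $u_k=0$, take $a_k=0$. Thus $|a_k|\le L$, and $a_k=0$ when $p_k\notin[0,1]$. Differentiating (7) gives

$$
(1+h_ka_k/6)\,u_k=(1-h_ka_{k-1}/6)\,u_{k-1}+h_k(\dot z_k-\rho_k),\tag{8}
$$

$$
\rho_k=\sum_{j=2}^{k-1}r'(s_j)\,(a_{j+1}u_{j+1}-a_{j-1}u_{j-1}).
$$

We claim that $|\rho_k|\le\epsilon_K\|u\|_\infty$, where $\epsilon_K=O(1/K)$ for ALM and $\epsilon_K=o(1)$ for AEQ. For ALM this follows from $r'(s_j)=O(K^{-2})$. For AEQ, summation by parts gives

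$$
|\rho_k|\le CL\|u\|_\infty\Big(\max_j|s_j|+\sum_{j=3}^{M-1}|s_j-s_{j-1}|\Big).
$$

Given $\eta>0$, write $\ell=\ell_1+\ell_2$, with $\ell_1'$ smooth and compactly supported and $\int|\ell_2'|\le\eta$. The part $\ell_2$ contributes at most $4\eta$ to the last sum. By (6), $h_{j+1}-h_j=O(K^{-2})$, so $\ell_1$ contributes at most a constant depending on $f,w,\eta$, divided by $K$. The claim follows.

Only intervals with an endpoint in $[0,1]$ contribute to $\sum_kh_k(|a_{k-1}|+|a_k|)$, so this sum is at most $4L$. Solving (8) therefore gives

$$
u_k=\Pi_{k,1}u_1+\sum_{j=2}^k\Pi_{k,j}h_j(\dot z_j-\rho_j),\qquad u_1=\frac{w(0)}{g(p_1)},
$$

with positive coefficients $\Pi_{k,j}\asymp1$. Hence $\|u\|_\infty\lesssim1+\epsilon_K\|u\|_\infty$, and so $\|u\|_\infty\lesssim1$. Now (8) gives $u_k-u_{k-1}=O(1/K)$. If $w(0)>0$ and $w'\ge0$, then $\dot z_j\ge0$, and $u_k\ge\Pi_{k,1}u_1-O(\epsilon_K)\gtrsim1$.

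*Part (d).* We have

$$
\dot E_k=\frac13\int_0^1\ell'(p_{k-1}+xh_k)\big((1-x)u_{k-1}+xu_k\big)\chi(x)\,dx-\frac{a_{k-1}u_{k-1}+a_ku_k}6 .
$$

Here $\chi=1+O(1/K)$ is the probability density on $[0,1]$ proportional to $e^{\ell(p_{k-1}+xh_k)/3}$. The expression vanishes if $\chi$ is replaced by $1$ and $\ell',a_{k-1},a_k$ by a common constant. Thus $|\dot E_k|\lesssim\operatorname{osc}_k+1/K$, where $\operatorname{osc}_k$ is the oscillation of $\ell'$ on $[p_{k-1},p_k]$.

Darboux's criterion gives $\sum_k\Delta_k|\dot E_k|=o(1)$. By (3) and (7), $\dot\Delta_k=\Delta_k(\dot z_k-\rho_k+\dot E_k)$. By (a), $\Delta_k\dot z_k=w'(k/K)/K+O(K^{-2})$. Summing from $\frac d{d\sigma}G(p_1)=w(0)$ proves (d). $\blacksquare$

**Theorem 2 (Global convergence).** *Let $f$ be positive on $[0,1]$ with $\log f$ $L$-Lipschitz. There is an absolute $C$ such that the following holds with $A=e^{C(1+L)}$. Let $K\ge A$ for ALM, or $K\ge K_0(f)$ for AEQ. Then the scheme has exactly one fixed point $q^*$, and $\mathcal R(q^*)\le(1+A/K)\mathcal R_{\rm opt}$. For every initialization and every $n\ge0$,*

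$$
\|q^{(n)}-q^*\|_\infty\le A\exp\!\Big(-\frac n{AK^2}\Big).\tag{9}
$$

*Proof.* Take any fixed point $q^*$. Apply Proposition 3 with $w(x)=1+x/2-x^2/4$ and $\sigma_0=1$, so that $\dot p_k\asymp1$. Put $\sigma'=(1-\gamma)\sigma$, with $\gamma>0$ to be chosen. By (b) and (c), at interior indices,

$$
G\big(T(p^\sigma_{k-1},p^\sigma_{k+1})\big)-G(p_k^{\sigma'})=\sigma\Big(-\frac{1+O(1/K)}{4K^2}+O(\gamma)\Big).\tag{10}
$$

Choose $\gamma=e^{-C(1+L)}K^{-2}$ so small that the bracket is negative.

Let $\sigma>0$, and suppose that the free neighbors of level $k$ lie below $p^\sigma$. We show that its update lies below $p_k^{\sigma'}$. For interior $k$, Proposition 2 and (10) give

$$
T(q_{k-1},q_{k+1})\le T(p^\sigma_{k-1},p^\sigma_{k+1})\le p_k^{\sigma'}.
$$

For $k=1$, apply Proposition 2 to the pair $(0,q_2^*)$ and use (c):

$$
T_1(0,q_2)-q_1^*\le(1-\tau/2)(p_2^\sigma-q_2^*)=(1-\tau/2)\big(p_1^{\sigma'}-q_1^*+O(\sigma/K)\big).
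$$

Since $p_1^{\sigma'}-q_1^*\gtrsim\sigma$, the right side is at most $p_1^{\sigma'}-q_1^*$. The case $k=M$ is the same. For $\sigma<0$, all the inequalities reverse.

The extreme barriers enclose every initialization. Indeed $G(p_1^{1})>1$, and (a) gives $G(p_M^{-1})=-1/4+O(1/K)<0$.

Put $\sigma_i=(1-\gamma)^i\sigma_0$. By induction, each level updated in half-step $i$ lies between $p_k^{-\sigma_i}$ and $p_k^{\sigma_i}$. Since $|p_k^\sigma-q_k^*|\lesssim|\sigma|$, this proves (9). Starting from any other fixed point shows uniqueness. The distortion bound is Theorem 1. $\blacksquare$

Because the ALM constants are uniform, the density may vary with $K$. This gives a result for the entire bounded-slope class of [1].

**Corollary 1 (Densities with zeros).** *Let $f$ be any $m$-Lipschitz density on $[0,1]$. Run ALM on $f+(\log K)^{-1/2}$. For $K\ge K_0(m)$ there is exactly one fixed point, and (9) holds with $A=e^{C(1+m\sqrt{\log K})}=K^{o(1)}$. The distortion of this fixed point under $f$ is $(1+o(1))\mathcal R_{\rm opt}$.*

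*Proof.* The updates are unchanged when the density is multiplied by a constant. Theorem 2 applies with $L=m\sqrt{\log K}$. The cost under $f$ is at most the cost under $f+(\log K)^{-1/2}$, which is $(1+o(1))Z^3/(12K^2)$ by (5). For every compactly supported density, $K^2\mathcal R_{\rm opt}\to Z^3/12$ [5, Theorem 6.2]. $\blacksquare$

Let $e_K(n)$ be the supremum of $\|q^{(n)}-q^*\|_\infty$ over all initializations.

**Theorem 3 (Exact decay exponent).** *Assume Section III-A, and let $f'$ be Riemann integrable. For $0<\eta<1$ there are positive $c_1,C_1,K_1$, depending on $f$ and $\eta$, such that both schemes satisfy*

$$
c_1e^{-(\pi^2+\eta)n/K^2}\le e_K(n)\le C_1e^{-(\pi^2-\eta)n/K^2}\qquad(K\ge K_1,\ n\ge0).
$$

*Proof.* Constants in this proof may depend on $f$ and $\eta$. Take

$$
w(x)=\cos\big(\nu(x-\tfrac12)\big)-\tfrac12\cos(\nu/2),\qquad\sigma_0=\frac1{2\nu},\qquad\gamma=\frac{\nu^2}{2K^2}.
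$$

Then $w''+\nu^2w=-\frac{\nu^2}2\cos(\nu/2)$. With $\sigma'=(1-\gamma)\sigma$, parts (b) and (d) of Proposition 3 give

$$
G\big(T(p^\sigma_{k-1},p^\sigma_{k+1})\big)-G(p_k^{\sigma'})=-\frac{\sigma\nu^2}{4K^2}\big(\cos(\nu/2)+o(1)\big).\tag{11}
$$

*Upper bound.* Let $\nu=\sqrt{\pi^2-\eta}$. Then $w>0$, so $\dot p_k\asymp1$ by (d), and (11) has the same sign as (10). By Theorem 2, every trajectory lies between $p^{-\sigma_0}$ and $p^{\sigma_0}$ after $O(K^2)$ iterations. From then on, the induction in that proof applies with the present $\gamma$. The initial delay is absorbed in $C_1$.

*Lower bound.* Let $\nu=\sqrt{\pi^2+\eta/2}$. Now (11) is positive for $\sigma>0$. Also $w(0)=w(1)<0$, so (d) gives $p_1^\sigma<q_1^*$ and $p_M^\sigma<q_M^*$ for $\sigma>0$. Hence $q_k^{(0)}=\max\{q_k^*,p_k^{\sigma_0}\}$ is an increasing initialization in $(0,1)$.

By Proposition 2, its iterates stay above $q^*$. In particular, the two end levels stay above all barriers with $\sigma>0$. By (11) and induction, each level updated in half-step $i$ is at least $p_k^{\sigma_i}$. For $k=\lfloor K/2\rfloor$, part (d) gives $p_k^\sigma-q_k^*\gtrsim\sigma$. Therefore $e_K(n)\gtrsim(1-\gamma)^{2n}$. $\blacksquare$

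**Remark 1 (Iteration count).** Under the assumptions of Theorem 3, the worst-case number of iterations needed for accuracy $\varepsilon$ is $(1+o(1))\pi^{-2}K^2\log(1/\varepsilon)$ as $K\to\infty$ and $\varepsilon\to0$. The leading constant does not depend on the density.

A faster scheme must therefore change the update. Fix $0<\nu<\pi$, and put

$$
\omega=\frac2{1+\sin(\nu/K)},\qquad\beta=\omega-1 .
$$

Keep the updates of $q_1$ and $q_M$. At each interior index, compute $x=T(q_{k-1},q_{k+1})$ and set

$$
q_k\leftarrow x+\beta\,(x-q_k)\Big(\frac{f(q_k)}{f(x)}\Big)^{\omega/6}.\tag{12}
$$

This rule needs no integrals, and its fixed points are those of the original scheme. The last factor makes it linear in the variable $G(q)$ up to third-order terms. Intermediate levels are not required to stay ordered or in $[0,1]$. For this rule we use a fixed $C^3$ extension of $\ell$ that is constant near $\pm\infty$.

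**Theorem 4 (Accelerated convergence).** *Let $f\in C^3[0,1]$ be positive, and let $0<\nu<\pi$ and $B,\eta>0$. There are $C_2,K_2$, depending on these data, with the following property. For either scheme, for $K\ge K_2$, and for every initialization with spacings at most $B/K$, the iteration (12) satisfies*

$$
\|q^{(n)}-q^*\|_\infty\le C_2\,e^{-(2\nu-\eta)n/K}\qquad(n\ge0).
$$

The proof is in Appendix B. The theorem covers the equispaced initialization used in [1].

## V. Counterexamples and Discussion

**Proposition 4 (The ALM threshold is exponential).** *For every $K\ge7$ there is a positive $C^\infty$ density with $L\le C\log K$ for which ALM has two fixed points at distance at least $c/\log K$. Hence, for large $L$, any uniqueness threshold depending only on $L$ is at least $e^{cL}$.*

*Proof.* All constants in this proof are absolute. Fix $s>0$ so small that $x=\varphi(s)$ satisfies $e^x<1+e^{-x}$. For each choice of sign, prescribe

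$$
v_3=\mp s,\qquad v_4=\pm s,\qquad v_k=0\ \text{ for the other }k\le6,\qquad v_k=\sum_{j=7}^k\frac3j\quad(7\le k\le K+1).
$$

Define spacings with sum one by $\log(h_k/h_{k+1})=\varphi_k(v_{k+1}-v_{k-1})$. Since $\varphi$ is odd,

$$
(h_2,\dots,h_6)=h_2\,(1,e^{\pm x},1,e^{\mp x},1).
$$

The remaining ratios $h_k/h_2$ do not depend on the sign. So the two configurations have the same $h_2$ and share all levels except $q_3$ and $q_4$. Measured from $q_2$ in units of $h_2$, their points up to $q_5$ are

$$
0<e^{-x}<e^x<1+e^{-x}<1+e^x<1+e^x+e^{-x}.
$$

For $7\le k<K$ we have $\log(h_k/h_{k+1})=1/k+O(k^{-2})$. The two end ratios are bounded. Thus $h_k\asymp h_2/k$ and $h_2\asymp1/\log K$.

At consecutive points of the union of the two configurations, the prescribed values differ by at most $C\log K$ times the distance. Interpolate them by a smooth $\ell$ with $|\ell'|\le C\log K$, and normalize $e^\ell$. Both configurations satisfy (4). $\blacksquare$

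**Proposition 5 (No weaker modulus suffices).** *Let $\Omega$ be a concave increasing modulus of continuity with $\Omega(d)/d\to\infty$ as $d\to0$. For either scheme there is a positive density with $|\ell(x)-\ell(y)|\le\Omega(|x-y|)$ that has at least two fixed points for every $K\ge3$ with $K'$ odd.*

*Proof.* Start from $\ell=0$ and treat these values of $K$ in increasing order. Let $q$ be a fixed point for the current smooth $\ell$. Shift all its free levels by a small $\delta>0$ to obtain $\tilde q$, with spacings $\tilde h_k$. Consider the system

$$
v_0=\ell(0),\qquad v_{K'}=\ell(1),\qquad v_{k+1}-v_{k-1}=\varphi_k^{-1}\big(\log(\tilde h_k/\tilde h_{k+1})\big).
$$

Since $K'$ is odd, the values with even index are determined from the left, and those with odd index from the right. At $\delta=0$ the solution is $v_k=\ell(q_k)$. Because $\varphi_k'>0$, we get $|v_k-\ell(\tilde q_k)|\le D\delta$, with $D$ independent of $\delta$.

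Add smooth bumps supported in $(q_k+\delta/2,q_k+3\delta/2)$ to make $\ell(\tilde q_k)=v_k$. For small $\delta$ these supports are disjoint. They also avoid the endpoints, the levels of $q$, and the levels of all fixed points constructed earlier. So all those fixed points survive, and $\tilde q$ is a new one.

The added function $\psi$ satisfies

$$
|\psi(x)-\psi(y)|\le CD\min\{|x-y|,\delta\}\le CD\,\frac{\delta}{\Omega(\delta)}\,\Omega(|x-y|).
$$

Choose $\delta$ with $CD\delta/\Omega(\delta)\le2^{-K}$. The perturbations then sum uniformly to a function $\ell$ with the required modulus. Normalizing $e^\ell$ completes the proof. $\blacksquare$

In particular, Hölder continuity of every order below one does not give uniqueness for large $K$. Stopping the construction after finitely many stages gives smooth counterexamples for AEQ at every odd $K\ge3$.

**Remark 2 (Exact Lloyd-Max behaves differently).** Let $K\ge3$ and $f(x)=1+4K^{-2}\cos(2\pi Kx)$, so that $L\le C/K$. By symmetry, $q_k=(k-\frac12)/K$ is a Lloyd-Max fixed point. The Hessian of $\mathcal R$ there is the quadratic form

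$$
\frac2K\sum_{k=1}^Ku_k^2-\frac{1+4K^{-2}}{2K}\sum_{k=1}^{K-1}(u_k+u_{k+1})^2 .
$$

At $u_k=\sin(\pi q_k)$ it equals $1-(1+4K^{-2})\cos^2(\pi/2K)$. This is negative because $\tan(\pi/2K)<2/K$. An optimal quantizer is therefore a second Lloyd-Max fixed point. For the same densities, Theorem 2 gives ALM a single globally attracting fixed point once $K$ exceeds an absolute constant.

## VI. Conclusions

For positive Lipschitz densities and sufficiently many levels, ALM and AEQ converge from every initialization to a unique, nearly optimal quantizer. When the derivative is Riemann integrable, the worst-case decay exponent is asymptotic to $\pi^2/K^2$. For positive $C^3$ densities and finely spaced initializations, over-relaxation improves the exponent by a factor of order $K$.

The absolute constants have not been optimized, and the AEQ threshold is not explicit. We have not proved convergence of the unmodified schemes for densities with zeros, which include Beta densities simulated in [1].

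## Appendix A: Proof of Proposition 1

Rescale $[a,b]$ to $[0,1]$. The chord is proportional to $F(x)=1+\mu(2x-1)$, where $\mu=\tanh(s/2)$ and $s=\ell(b)-\ell(a)$. For affine $F$,

$$
\int_0^\lambda yF(t\pm y)\,dy=\tfrac12\lambda^2F(t\pm2\lambda/3).
$$

Each update equation therefore becomes

$$
\alpha^2t^2F(x_-)=(1-t)^2F(x_+),\qquad x_-=\kappa_-t,\qquad x_+=1-\kappa_+(1-t),\tag{13}
$$

with the following coefficients.

| Update | $\alpha$ | $\kappa_-$ | $\kappa_+$ |
|---|---|---|---|
| ALM, $k=1$ | $2$ | $1/3$ | $2/3$ |
| ALM, interior | $1$ | $2/3$ | $2/3$ |
| ALM, $k=K$ | $1/2$ | $2/3$ | $1/3$ |
| AEQ | $1$ | $1/3$ | $1$ |

For $|\mu|<1$, neither $t=0$ nor $t=1$ solves (13). For $0<t<1$ and $|\mu|\le1$, let $\Psi(t,\mu)$ be the logarithm of the left side of (13) divided by the right side. Since $-1/(1-x)\le F'(x)/F(x)\le1/x$,

$$
\partial_t\Psi\ge\frac2t+\frac2{1-t}-\frac{\kappa_-}{1-x_-}-\frac{\kappa_+}{x_+}\ge\frac1t+\frac1{1-t}.
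$$

Thus $\Psi$ increases from $-\infty$ to $+\infty$ and has exactly one zero. By the implicit function theorem, this zero is smooth in $\mu$ on the compact interval $[-1,1]$. This gives the bounds on $t_k$ and its derivatives. Also,

$$
\partial_\mu\Psi=\frac{2(x_--x_+)}{F(x_-)F(x_+)}<0,
$$

so $t_k'>0$.

At $s=0$ the root is $1/(1+\alpha)$. At interior indices, $2\varphi=\log F(x_+)-\log F(x_-)$, and $x_+-x_-=1/3$ at $s=0$ for both schemes. Hence $\varphi'(0)=1/6$. For ALM, reflection gives $t(-s)=1-t(s)$, so $\varphi$ is odd. $\blacksquare$

## Appendix B: Proof of Theorem 4

Constants here may depend on $f$, its extension, $\nu$ and $B$. Put $y_k=G(q_k)$ and $u_k=y_k-G(q_k^*)$, with $u_0=u_{K'}=0$. Let $(\nabla u)_k=u_k-u_{k-1}$ and $\delta=\|\nabla u\|_\infty$, and let $\|\cdot\|$ be the Euclidean norm. We use the discrete Wirtinger inequality

$$
\|\nabla u\|\ge2\sin\!\big(\pi/(2K')\big)\,\|u\|.\tag{14}
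$$

Steps 1 and 2 assume that $\delta$ is small. Step 4 verifies this by induction.

*Step 1: The update is almost linear.* We have $t'(0)=1/24$ and $g'/g=\ell'/3$. Taylor expansion at the midpoint gives

$$
G(T(a,b))=\tfrac12\big(G(a)+G(b)\big)+O(|b-a|^3).
$$

In (12), put $\zeta=x-q_k$ and $\lambda=\ell'(x)/3$. The new level is $q_k^+=x+\beta\zeta(1-\omega\lambda\zeta/2)+O(|\zeta|^3)$. Since $\omega-\beta=1$, both $G(q_k^+)-G(x)$ and $\beta(G(x)-G(q_k))$ equal $\beta g(x)(\zeta-\lambda\zeta^2/2)+O(|\zeta|^3)$. The interior update is therefore

$$
y_k\leftarrow\tfrac\omega2(y_{k-1}+y_{k+1})-\beta y_k+N(y_k,d),\qquad d=(y_{k-1}-y_k,\ y_{k+1}-y_k).
$$

The function $N$ is $C^3$, and it vanishes together with its first two $d$-derivatives at $d=0$. For $|d|\le1$ it is zero when $|y_k|$ is large. Hence $|\nabla_dN|\le C|d|^2$ and $\partial_yN=o(|d|^2)$ as $d\to0$, uniformly in $y$ and $\omega\in[1,2]$.

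Subtract the fixed-point equation, changing first $d$ and then $y_k$. This gives

$$
u_k\leftarrow\tfrac\omega2(u_{k-1}+u_{k+1})-\beta u_k+b_k,\tag{15}
$$

$$
|b_k|\le C(K^{-1}+\delta)^2\big(|(\nabla u)_k|+|(\nabla u)_{k+1}|\big)+o(K^{-2})|u_k|.
$$

The map $y_2\mapsto G(T_1(0,G^{-1}(y_2)))$ is $C^2$ with derivative $\theta$ at zero. The other end is analogous. Thus

$$
u_1\leftarrow\theta u_2+b_1,\qquad u_M\leftarrow\theta u_{M-1}+b_M,\tag{16}
$$

with $|b_1|+|b_M|\le C(K^{-1}+\delta)\|\nabla u\|$.

By (14), there is $\xi=\xi_K\to0$ with $\xi\ge K^{-1/2}$ such that, for $\epsilon=\xi/K+\delta^2$,

$$
\|b_{\rm interior}\|\le C\epsilon\|\nabla u\|,\qquad b_1^2+b_M^2\le C\epsilon\|\nabla u\|^2.\tag{17}
$$

*Step 2: An energy estimate.* After half-step $i$, put $v_k=\beta^{-i/2}u_k$ on the parity class just updated, and $v_k=\beta^{-(i-1)/2}u_k$ on the other class. At $i=0$ the even class counts as just updated. Since $1-\beta=O(1/K)$, (14) gives $\|\nabla u\|\asymp\beta^{i/2}\|\nabla v\|$.

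Let $\mu=\omega/(2\sqrt\beta)=1/\cos(\nu/K)$, and define

$$
H(v)=\frac\omega{4\theta}(v_1^2+v_M^2)+\sum_{k=2}^{M-1}v_k^2-\mu\sum_{k=1}^{M-1}v_kv_{k+1}.
$$

Rearranging gives

$$
2H(v)=\mu\sum_{k=2}^M(\nabla v)_k^2+\Big(\frac\omega{2\theta}-\mu\Big)(v_1^2+v_M^2)-2(\mu-1)\sum_{k=2}^{M-1}v_k^2 .
$$

The middle coefficient tends to $1/\theta-1\ge1$, and $2(\mu-1)=(\nu^2+o(1))/K^2$. Since $\nu<\pi$, (14) shows that $H(v)\asymp\|\nabla v\|^2$.

With $b=0$, the interior update is $v_k\leftarrow\mu(v_{k-1}+v_{k+1})-v_k$, which preserves $H$. The end update $v_1\leftarrow\theta\beta^{-1/2}v_2$ minimizes $H$ over $v_1$, and likewise at $M$.

Now include the scaled errors $\tilde b=\beta^{-(i+1)/2}b$ of the next half-step. The interior errors lie on one parity class, so they increase $\sqrt H$ by at most their norm. They leave the updated end coordinates at their minimizing values. An end error therefore adds exactly $\omega\tilde b_k^2/(4\theta)$ to $H$.

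Let $\bar u$ solve (15)–(16) with $b=0$ and the same initial data, and let $\bar v$ be its scaled version. By (17), for both $V=v$ and $V=v-\bar v$,

$$
H(V^{i+1})\le(1+\epsilon_i)H(V^i)+C\epsilon_iH(v^i).
$$

Initially $H(v^0)\le C/K$ and $v^0=\bar v^0$. With $S_i=\sum_{j<i}\epsilon_j$, we obtain

$$
H(v^i)\le CK^{-1}e^{CS_i},\qquad H(v^i-\bar v^i)\le CK^{-1}S_ie^{CS_i}.\tag{18}
$$

*Step 3: The linear trajectory has $\|\nabla\bar u\|_\infty\le C/K$ at all times.* We use the variables of the persistent random walk [19]. For adjacent indices $k,k'\in\{1,\dots,M\}$ with $k$ just updated, put $X_{kk'}=\bar u_k-\beta\bar u_{k'}$. For a suitable $R=C/K$, the following bounds hold initially:

$$
|X_{kk'}|\le R,\qquad|\bar u_2|,|\bar u_{M-1}|\le\frac R{1-\beta\theta},\qquad|\bar u_1|,|\bar u_M|\le\frac{\theta R}{1-\beta\theta}.
$$

We check that they persist. An interior update with neighbors $a,a'$, old value $z$ and new value $z^+$ satisfies

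$$
z^+-\beta a=\tfrac{1+\beta}2(a'-\beta z)+\tfrac{1-\beta}2(a-\beta z).
$$

This is a convex combination of previous values of $X$. An update at index $1$ gives $|X_{12}|=(\beta-\theta)|\bar u_2|\le R$, because $0\le\beta-\theta\le1-\beta\theta$. The bounds on $\bar u_2$ and $\bar u_1$ follow from $\bar u_2=X_{21}+\beta\bar u_1$ and (16). The other end is identical.

Each updated value has modulus at most $R+\beta\|\bar u\|_\infty$. So $\|\bar u\|_\infty\le\max\{1,R/(1-\beta)\}\le C$ at all times. Hence $|\bar u_k-\bar u_{k'}|\le R+C(1-\beta)\le C/K$. Together with the bounds on $\bar u_1$ and $\bar u_M$, this proves the claim.

*Step 4: Closing the estimate.* By Step 3 and (18),

$$
\epsilon_i\le2\xi/K+CK^{-1}\beta^iS_ie^{CS_i}.\tag{19}
$$

Since $\beta=e^{-(2\nu+o(1))/K}$, the product $\prod_{j\ge0}(1+C\beta^{j/2}/K)$ is bounded by a constant $P$ independent of $K$. We prove by induction that $S_i\le2P\xi i/K$.

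Assume this up to index $i$. For large $K$ it gives $\beta^{j/2}e^{CS_j}\le1$ for all $j\le i$. Then (19) gives $\epsilon_j\le2\xi/K+C\beta^{j/2}S_j/K$. This is $o(1/K)$ uniformly in $j$, so $\delta$ stays small and Steps 1 and 2 apply to the next half-step. Moreover,

$$
S_{j+1}\le(1+C\beta^{j/2}/K)\,S_j+2\xi/K\qquad(j\le i).
$$

Iterating from $S_0=0$ gives $S_{i+1}\le2P\xi(i+1)/K$, which completes the induction.

Finally, by (18),

$$
\|u^i\|_\infty\le\sqrt{K'}\,\|\nabla u^i\|\le C\beta^{i/2}e^{C\xi i/K}.
$$

Take $i=2n$. Since $g\asymp1$ and $\xi\to0$, the theorem follows. $\blacksquare$
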